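\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\tM}{\widetilde M}
\newcommand{\tK}{\widetilde K}
\newcommand{\tL}{\widetilde L}
\newcommand{\lam}{\lambda}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}

\title{The fill-in of no spillover updates of generic sparse pencils with lumped mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
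Suppose that $p$ eigenvalues of a sparse real symmetric pencil $zM-K$ of order $n$ are to be replaced, while symmetry, positive definiteness of the mass matrix and all other eigenpairs are preserved. We determine, up to constant factors, the least number of nonzero entries of the updated pencil. We assume that $M$ is diagonal and that $K$ is generic with a connected graph of maximum degree $d$. The constants depend only on $d$ and $p$, and the eigenvectors for the new eigenvalues are left free. The least number is of order $n$ if the convex hull of the new spectrum contains the old spectrum, and of order $n^2$ in every other case. Thus, in this setting, the lowest eigenvalue can be lowered by a sparse update, but every update that raises it is dense. The lower bound rests on a description of the sparse matrices that commute with $K$. For updates of one eigenvalue that preserve the other modal masses we also find the optimal order without genericity, provided that the eigenvector has no zero entry.}

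\medskip\noindent{\bf Keywords.} Model updating, no spillover, sparse matrix pencils, fill-in, commuting matrices

\medskip\noindent{\bf AMS subject classifications.} 15A22, 15A27, 65F18, 65F50, 05C50

\section{Introduction}

An undamped finite element model $M\ddot x(t)+Kx(t)=0$ often has to be corrected so that it reproduces a few measured natural frequencies. The correction has \emph{no spillover} if it leaves all the other eigenpairs of the pencil $L(z)=zM-K$ unchanged. Such a model is symmetric, its mass matrix is positive definite, and it is sparse. Adhikari, Datta, Ganai and Karow \cite{ADGK} gave explicit no spillover updates which preserve the first two properties. In this paper we ask how far their result can be improved with respect to the third.

The closest earlier work known to us is the following.
\begin{itemize}
\item Let the columns of $X_c$ be the $M$-orthonormal eigenvectors whose eigenvalues are to be changed. The structured updates in \cite[Theorem 5.1]{ADGK} then read
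\begin{equation}\label{eq:ADGK}
\triangle M=MX_c\hat MX_c^TM,\qquad \triangle K=MX_c\hat KX_c^TM .
\end{equation}
They include the updates of Carvalho et al.\ \cite{CDGL} and, up to scaling, those of Mao and Dai \cite{MD}. They keep the deflating subspace spanned by $X_c$, as do the updates for piezoelectric models in \cite{Zhao}. Chu et al.\ \cite{CDLX} showed that undamped models leave much more room for no spillover updating than damped ones.
\item Ouyang and Zhang \cite{OZ} and Belotti et al.\ \cite{BOR} construct physically realizable modifications. There spillover refers to the unassigned frequencies, and the mode shapes need not be kept.
\item In explicit dynamics, updates of the form \eqref{eq:ADGK} are used to lower the largest eigenvalues. The sparse alternatives reviewed by Voet et al.\ \cite{VSB} disturb the rest of the spectrum.
\item Pavlov \cite{Pav} studied the matrices which commute with a generic symmetric matrix $K$ and have the same pattern. For trees he proved that they are linear combinations of $I$ and $K$.
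\end{itemize}
We are not aware of an earlier bound for the number of new entries which a no spillover update must create.

Throughout, the mass is lumped, that is, $M$ is diagonal and positive definite. Congruence with $M^{-1/2}$ does not alter any zero pattern, so we take $M=I$. The matrix $K\in\R^{n\times n}$, $n\ge 2$, is symmetric with simple eigenvalues $\lam_1<\dots<\lam_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. Its graph $\G$, in which $i\ne j$ are adjacent if $K_{ij}\neq0$, is connected and has maximum degree $d$. We call $K$ \emph{generic} if its diagonal entries and its entries on the edges of $\G$ are algebraically independent over $\mathbb Q$. Almost every symmetric matrix with graph $\G$ is generic.

Let $c\subset\{1,\dots,n\}$ consist of the $p\ge1$ indices of the eigenvalues to be changed. Let $(X_c,\Lambda_c)$ collect the eigenpairs with indices in $c$, and $(X_f,\Lambda_f)$ the others. A \emph{no spillover update} is a real symmetric pencil $\tL(z)=z\tM-\tK$ such that $\tK X_f=\tM X_f\Lambda_f$. By $\nnz(\tL)$ we denote the number of positions at which $\tM$ or $\tK$ is nonzero.

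\medskip
({\bf P}) {\bf (sparsest no spillover update)} Let real numbers $\mu_a$, $a\in c$, be given, and put $\mu_j=\lam_j$ for $j\notin c$. Determine the least value $\opt(\mu)$ of $\nnz(\tL)$ over all no spillover updates with $\tM>0$ and eigenvalues $\mu_1,\dots,\mu_n$.

\medskip
The choice $\tM=I$, $\tK=K+\sum_{a\in c}(\mu_a-\lam_a)x_ax_a^T$ is always admissible, and $n\le\opt(\mu)\le n^2$. Our contributions are as follows.
\begin{enumerate}
\item For generic $K$ and fixed $d$ and $p$ we prove that
\[
\opt(\mu)=\begin{cases}\Theta(n)&\text{if }\min_i\mu_i\le\lam_1\text{ and }\max_i\mu_i\ge\lam_n,\\ \Theta(n^2)&\text{otherwise}\end{cases}
\]
(Theorem \ref{thm:main}). In the first case the fill-in of \eqref{eq:ADGK} can be reduced by a factor of order $n$. In the second case no method gains more than a constant factor, even if it knows all eigenpairs.
\item For generic $K$ and bounded $d$ we show that every sufficiently sparse matrix commuting with $K$ is a polynomial in $K$ of small degree (Theorem \ref{thm:comm}). Its pattern is not prescribed and may contain a small constant fraction of all positions.
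\item For $p=1$ and an eigenvector without zero entries, we determine within a factor $8(d+1)^2$ how many entries must be changed if the retained modes keep their modal masses (Theorem \ref{thm:single}). Here $K$ need not be generic.
\end{enumerate}

Section \ref{sec:pre} collects elementary facts. Section \ref{sec:up} constructs the sparse updates. Section \ref{sec:comm} treats commuting matrices, and Section \ref{sec:low} contains the lower bound and the main result. Updates of a single eigenvalue and examples follow in Section \ref{sec:single}.

{\bf Notation.} The $i$th entry of a vector $x$ is $x(i)$, and $e_i$ is the $i$th unit vector. The set of vertices at distance at most $t$ from a vertex or vertex set $S$ is $\N_t(S)$. We put $b_t=\max_i|\N_t(i)|$, so that $b_t\le(d+1)^t$. In expressions such as $z-K$ the identity matrix is omitted.

\section{No spillover updates and generic matrices}\label{sec:pre}

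If $f$ is a polynomial of degree at most $t$, then $f(K)y$ is supported in $\N_t(\supp y)$. We use this fact freely. Set
\[
\pi(z)=\prod_{a\in c}(z-\lam_a),\qquad \pi_a(z)=\frac{\pi(z)}{z-\lam_a}.
\]
Given a no spillover update, let $W$ be the matrix with columns $w_a=(\tK-\lam_a\tM)x_a$, $a\in c$. Then
\begin{equation}\label{eq:W}
\tK-\tM K=WX_c^T,
\end{equation}
because both sides agree on $X_c$ and on $X_f$. Our first observation is that keeping the deflating subspace is incompatible with sparsity.

\begin{proposition}\label{prop:keep}
Suppose that $X_c$ has no zero entry. Let $\tL$ be a no spillover update with $\tM$ nonsingular and $\tK X_c=\tM X_cA$, where $A\ne\Lambda_c$ and $A$ has no eigenvalue in common with $\Lambda_f$. Then $\nnz(\tL)\ge n^2/b_p^2$.
\end{proposition}
\begin{proof}
As in \cite[Proposition 3.1]{ADGK}, the Sylvester equation $(X_f^T\tM X_c)A=\Lambda_f(X_f^T\tM X_c)$ gives $X_f^T\tM X_c=0$. Hence $W=\tM X_c(A-\Lambda_c)=X_c\hat W$ with $\hat W\neq0$. If $\hat W_{aa'}\ne0$, then by \eqref{eq:W} the matrix $\pi_a(K)(\tK-\tM K)\pi_{a'}(K)$ is a nonzero multiple of $x_ax_{a'}^T$. It has $n^2$ nonzero entries, and each nonzero position of $\tL$ contributes to at most $b_p^2$ of them.
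\end{proof}

Now let $K$ be generic and let $\F$ be the field generated by its entries. These entries can be treated as indeterminates. In particular, if the entries of a matrix are polynomials in them with rational coefficients, then substituting real numbers for them cannot increase its rank.

For a connected subgraph $F$ of $\G$, let $K_F$ be the matrix indexed by the vertices of $F$ which agrees with $K$ on the diagonal and on the edges of $F$ and is zero elsewhere. Put $\chi_F(z)=\det(z-K_F)$. We also write $F$ for the vertex set of $F$.

\begin{lemma}\label{lem:irr}
Let $K$ be generic. Then $\chi_F$ is irreducible over $\F$. The eigenvalues of $K_F$ are simple, every $e_i$ is a cyclic vector of $K_F$, and no eigenvector has a zero entry. If $F$ and $F'$ have different vertex sets, then $\chi_F$ and $\chi_{F'}$ are coprime.
\end{lemma}
\begin{proof}
Suppose that $\chi_F$ is a product of two monic factors of positive degree. By Gauss's lemma they are polynomials in $z$ and the entries. Each $K_{ii}$, $i\in F$, occurs in exactly one factor, since $\chi_F$ has degree one in it. This divides the vertices into two classes, and setting the edge entries to zero shows that neither class is empty. Choose an edge $ij$ between the classes and set the other edge entries to zero. The irreducible polynomial $(z-K_{ii})(z-K_{jj})-K_{ij}^2$ must then divide a factor which is free of $K_{ii}$ or of $K_{jj}$. This is impossible.

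Irreducibility gives simple eigenvalues, and it gives coprimality because the traces differ. It also shows that $K_F$ has no proper nonzero invariant subspace over $\F$. So $e_i$ is cyclic, and no eigenvector is orthogonal to it.
\end{proof}

Let $F$ be a tree, let $y\in F$, and let $[y,j]$ be the path from $y$ to $j$ in $F$. The classical path expansion of cofactors (see \cite[Chapter 4]{God}) states that
\begin{equation}\label{eq:q}
\rho(z):=(z-K_F)^{-1}e_y=\frac{(q_j(z))_{j\in F}}{\chi_F(z)},\qquad q_j=\kappa_j\prod_C\chi_C .
\end{equation}
Here $\kappa_j\ne0$ is the product of the edge entries on $[y,j]$, and $C$ runs over the components of $F\setminus[y,j]$. The polynomials $q_j$ have degree less than $|F|$. They are linearly independent over $\R$ because $e_y$ is cyclic.

We also need a standard way of cutting a tree.

\begin{lemma}\label{lem:cut}
A spanning tree of $\G$ with root $o$ has an edge whose removal leaves trees $T_1\ni o$ and $T_2$ with $|T_1|\ge n/2$ and $|T_2|\ge(n-1)/(2d)$.
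\end{lemma}
\begin{proof}
Descend from $o$, always into the largest subtree, until the first subtree $T_2$ with at most $n/2$ vertices is reached. The previous subtree has at least $(n+1)/2$ vertices, and its root has at most $d$ children.
\end{proof}

\section{Sparse updates}\label{sec:up}

In view of Proposition \ref{prop:keep} we let the changed eigenvectors move. If $f$ is a real polynomial and $\Gamma\in\R^{n\times n}$ satisfies $\Gamma X_f=0$, then
\begin{equation}\label{eq:form}
\tL(z)=f(K)L(z)+L(z)\Gamma+\Gamma^TL(z)
\end{equation}
is a no spillover update, since it is symmetric and $\tL(\lam_j)x_j=0$ for $j\notin c$. It is sparse if $f$ has small degree and $\Gamma$ has few nonzero rows. Genericity is not needed in this section.

\begin{theorem}\label{thm:up}
If $\min_i\mu_i\le\lam_1$ and $\max_i\mu_i\ge\lam_n$, then
\[
\opt(\mu)\le\big(b_{2p+5}+2(d+1)(p+2)\big)\,n .
\]
\end{theorem}
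\begin{proof}
The values $\mu_a$, $a\in c$, may be permuted. If one of them equals some $\lam_a$ with $a\in c$, we give it the index $a$ and remove $a$ from $c$. So we may assume that this does not happen, and that $c$ is not empty. By the hypothesis we may also label them so that $\mu_1\le\lam_1$ and $\mu_n\ge\lam_n$.

For $a\in c$ put $l(a)=1$ if $\mu_a>\lam_a$, and $l(a)=n$ if $\mu_a<\lam_a$. Then $l(a)\ne a$, and $\lam_a$ lies strictly between $\mu_a$ and $\mu_{l(a)}$. Hence the equations
\begin{equation}\label{eq:t}
(\lam_a-\mu_a)+t_a^2(\lam_a-\mu_{l(a)})=0,\qquad a\in c,
\end{equation}
have a real solution $t^0$ without zero entries. If $1,n\in c$, we choose $t_1^0t_n^0<0$. Let $J=c\cup\{1,n\}$ and
\[
S(t)=I+\sum_{a\in c}t_ae_{l(a)}e_a^T\in\R^{J\times J}.
\]
Its determinant is $1-t_1t_n$ if $1,n\in c$, and $1$ otherwise. So $S(t^0)$ is nonsingular.

Let $(X_J,\Lambda_J)$ collect the eigenpairs with indices in $J$, and $(X',\Lambda')$ the others. Since $X_J$ has $|J|$ independent rows, there is a matrix $Y$ with only $|J|$ nonzero rows and $X_J^TY=I$. Let $\mathcal C$ be the space of real $J\times J$ matrices whose columns with indices outside $c$ vanish. For $C\in\mathcal C$ and $\eta>0$ we use \eqref{eq:form} with
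\[
\Gamma=YCX_J^T,\qquad f(z)=1+\eta^{-1}\prod_{j\in J}(z-\lam_j)^2 .
\]
Then $\Gamma X_f=0$. The pencil $f(K)L$ has at most $b_{2p+5}$ nonzero positions per row, and $L\Gamma$ has at most $(d+1)(p+2)$ nonzero rows. Thus $\nnz(\tL)$ obeys the stated bound. It remains to choose $C$ and $\eta$.

Put $D=X'^TYC$ and $\Phi(C)=(z-\Lambda_J)C+C^T(z-\Lambda_J)$. In the basis $[X_J\ X']$ the pencil $\tL$ is
\[
\begin{bmatrix}z-\Lambda_J+\Phi(C)&D^T(z-\Lambda')\\(z-\Lambda')D&f(\Lambda')(z-\Lambda')\end{bmatrix}.
\]
Congruence with the constant matrix $\left[\begin{smallmatrix}I&0\\-f(\Lambda')^{-1}D&I\end{smallmatrix}\right]$ turns it into
\[
\big(z-\Lambda_J+\Phi(C)-E_\eta(C)\big)\oplus f(\Lambda')(z-\Lambda'),\qquad E_\eta(C)=D^Tf(\Lambda')^{-1}(z-\Lambda')D .
\]
Therefore $\tM>0$ and $\tL$ has the required eigenvalues as soon as $S(t)$ is nonsingular and
\begin{equation}\label{eq:ift}
\Phi(C)-E_\eta(C)=Q(t):=S(t)^T\diag(z-\mu_j)_{j\in J}\,S(t)-(z-\Lambda_J).
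\end{equation}

Let $\mathcal R$ be the space of real symmetric $J\times J$ pencils $R$ with $R_{jj'}=0$ and $R_{aj}(\lam_j)=0$ for all $j,j'\in J\setminus c$ and $a\in c$. It contains $\Phi(C)$. It contains $E_\eta(C)$, which is supported in $c\times c$. It contains $Q(t)$, since $S(t)e_j=e_j$ and $\mu_j=\lam_j$ for $j\in J\setminus c$. From $\Phi(C)_{ij}=(z-\lam_i)C_{ij}+(z-\lam_j)C_{ji}$ we see that $\Phi$ maps $\mathcal C$ bijectively onto
\[
\mathcal R_0=\{R\in\mathcal R: R_{aa}(\lam_a)=0\text{ for all }a\in c\}.
\]
The number $Q(t)_{aa}(\lam_a)$ is the left side of \eqref{eq:t}. So $Q(t^0)=\Phi(C^0)$ for some $C^0\in\mathcal C$, and the derivative of $Q$ at $t^0$ maps $\R^c$ bijectively onto a complement of $\mathcal R_0$ in $\mathcal R$. Finally, $E_\eta$ extends smoothly to $\eta=0$, with $E_0=0$. By the implicit function theorem, \eqref{eq:ift} has a solution $(C,t)$ near $(C^0,t^0)$ for every small $\eta>0$.
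\end{proof}

\begin{remark}
This construction uses the two extreme eigenpairs in addition to $(X_c,\Lambda_c)$, and it gives no bound on $\|\tM-I\|$. An explicit formula for $p=1$, which uses only the changed eigenpair, is given in Section \ref{sec:single}.
\end{remark}

\section{Sparse matrices commuting with a generic matrix}\label{sec:comm}

Every matrix commuting with $K$ is a polynomial in $K$. The next theorem says that such a matrix cannot become sparse through cancellation.

\begin{theorem}\label{thm:comm}
Let $K$ be generic, let $k\ge1$ be an integer with $n\ge40dk$, and let $B$ be a set of at most $k$ vertices. Suppose that $H\in\R^{n\times n}$ commutes with $K$ and that every row of $H$ with index outside $B$ has at most $k$ nonzero entries. Then $H=f(K)$ for a polynomial $f$ such that $|\N_{\deg f}(i)|<4k$ for all $i\notin B$. (For $f=0$ read $\deg f=0$.)
\end{theorem}

In the proof we grow a spanning tree leaf by leaf and follow the dimension of the space of sparse commuting matrices. This dimension cannot increase once the tree is large. Hence it stalls at some step, and this forces the matrices to be rational functions of low degree.

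For the first two lemmas, fix $B$, an integer $r$, and vertex sets $P_i$, $i\notin B$, with $|P_i|\le r$. For a connected subgraph $F$ let
\[
Z_F=\{(i,j)\in F\times F: i\notin B,\ j\notin P_i\}.
\]
Let $\cH(F)$ be the space of real matrices which commute with $K_F$ and vanish on $Z_F$, and put $\nu(F)=\dim\cH(F)$. Then $\nu(F)$ is the nullity of the matrix $[(K_F^t)_{ij}]$ with rows $(i,j)\in Z_F$ and columns $0\le t<|F|$. This gives the following principle.

\medskip
(S) \emph{Let a symmetric matrix with simple eigenvalues and eigenvector basis $(v_a)$ arise from $K_F$ by substituting real numbers for its diagonal and edge entries. Then $\nu(F)$ is at most the nullity of the matrix $[v_a(i)v_a(j)]$ with rows $(i,j)\in Z_F$ and columns $a$.}

\medskip
In particular $\nu(\G)\le\nu(T)$ for every spanning tree $T$.

Let $F$ be a subtree of $\G$ with $m$ vertices, and let the subtree $F'$ arise from it by attaching a leaf $\ell$ to $y\in F$. Let $\rho$ and $q_j$ be as in \eqref{eq:q}, and let $(\tau_a,v_a)$ be the eigenpairs of $K_F$, with $v_a$ orthonormal. For real $z$ different from all $\tau_a$, substitute $z$ for $K_{\ell\ell}$ and $\varepsilon$ for $K_{y\ell}$ in $K_{F'}$. As $\varepsilon\to0$, the resulting matrix has simple eigenvalues and eigenvectors
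\begin{equation}\label{eq:pert}
\begin{bmatrix}v_a+o(1)\\ \varepsilon v_a(y)/(\tau_a-z)+o(\varepsilon)\end{bmatrix}\quad(a=1,\dots,m),\qquad
\begin{bmatrix}\varepsilon\rho(z)+o(\varepsilon)\\1\end{bmatrix}.
\end{equation}
We shall apply (S) to these vectors. Deleting rows, scaling rows or columns, and passing to a limit cannot decrease the nullity.

\begin{lemma}\label{lem:mono}
Suppose that some edge cuts $F$ into two parts, each of which has more than $2r$ vertices and is not contained in $B$. Then $\nu(F')\le\nu(F)$.
\end{lemma}
\begin{proof}
Choose $i\notin B$ in the part containing $y$, and $i'\notin B$ in the other part. That other part lies in a component $C$ of $F\setminus[y,i]$, so $|C|>2r$. By \eqref{eq:q}, $\chi_C$ divides $q_i$. It is coprime to $q_{i'}$ by Lemma \ref{lem:irr}, because $i'\in C$.

The spaces spanned by $\{q_iq_j:j\in F\setminus P_i\}$ and by $\{q_{i'}q_j:j\in F\setminus P_{i'}\}$ both have dimension at least $m-r$. A common element has the form $q_{i'}g$, where $\deg g<m$ and $\chi_C$ divides $g$. So the sum of the two spaces has dimension at least $2(m-r)-(m-|C|)>m$. Consequently the vectors $(\rho_i(z)\rho_j(z))_{(i,j)\in Z_F}$ span a space of dimension greater than $m$ as $z$ varies. Fix $z$ such that this vector is not a combination of the $m$ vectors $(v_a(i)v_a(j))_{(i,j)\in Z_F}$.

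Apply (S) to $F'$ and \eqref{eq:pert}. Keep only the rows in $Z_F$, divide the last column by $\varepsilon^2$, and let $\varepsilon\to0$. The first $m$ columns of the limit have nullity $\nu(F)$, and the last column is not in their span. So the limit has nullity $\nu(F)$.
\end{proof}

\begin{lemma}\label{lem:stall}
Suppose that $\ell\notin B$, $m>r$ and $\nu(F')\ge\nu(F)$. Then every $A\in\cH(F)$ has the form
\begin{equation}\label{eq:rat}
A=f(K_F)+\sum_\theta\gamma_\theta(\theta-K_F)^{-1},\qquad\deg f\le r .
\end{equation}
Here $\theta$ runs over the roots of $\prod_C\chi_C$, and the product is taken over those $C$ which are components of $F\setminus[y,j]$ for every $j\in F\setminus P_\ell$.
\end{lemma}
\begin{proof}
Apply (S) to $F'$ and \eqref{eq:pert} again. Keep the rows in $Z_F$ and the rows $(\ell,j)$ with $j\in F\setminus P_\ell$. Divide the latter by $\varepsilon$ and let $\varepsilon\to0$. A vector $(h_1,\dots,h_m,\phi)$ lies in the kernel of the limit if and only if $A=\sum_ah_av_av_a^T$ belongs to $\cH(F)$ and
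\begin{equation}\label{eq:phi}
(A\rho(z))_j=\phi\,\rho_j(z)\qquad\text{for all }j\in F\setminus P_\ell .
\end{equation}
For all but finitely many $z$ the number $\phi$ is determined by $A$. The kernel has dimension at least $\nu(F')\ge\nu(F)$. So for these $z$, \emph{every} $A\in\cH(F)$ satisfies \eqref{eq:phi} with some $\phi=\phi(z)$.

Fix $A$. By \eqref{eq:phi}, $\phi$ is a rational function. At $z=\tau_a$ the residue of $\rho_j$ is $v_a(j)v_a(y)\ne0$, and that of $(A\rho)_j$ is $h_a$ times this number. Hence $\phi(\tau_a)=h_a$, that is, $A=\phi(K_F)$.

Multiplying \eqref{eq:phi} by $\chi_F$ shows that $\phi q_j$ is a polynomial of degree less than $m$ for each $j\in F\setminus P_\ell$. These $q_j$ are at least $m-r$ independent polynomials, so one of them has degree at least $m-r-1$. Thus the polynomial part of $\phi$ has degree at most $r$. The denominator of $\phi$ divides the greatest common divisor of these $q_j$. By \eqref{eq:q} and Lemma \ref{lem:irr} this divisor is $\prod_C\chi_C$, and its roots are simple.
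\end{proof}

\begin{lemma}\label{lem:hall}
Let $F$ be a subtree, $o\in F$ and $0\le\delta\le r$. Let $j_\delta,\dots,j_r$ be distinct vertices of $F$ whose distances $l_t$ from $o$ in $F$ are nondecreasing and satisfy $\delta\le l_t\le t$. If $f(z)=\sum_{s\le r}f_sz^s$ and $f(K_F)_{oj_t}=0$ for all $t$, then $f_s=0$ for $s\ge\delta$.
\end{lemma}
\begin{proof}
Since $(K_F^s)_{oj_t}=0$ for $s<\delta$, it suffices to show that $[(K_F^s)_{oj_t}]_{\delta\le t,s\le r}$ is nonsingular. Substitute $\varepsilon$ for all edge entries, divide row $t$ by $\varepsilon^{l_t}$, and let $\varepsilon\to0$. The $(t,s)$ entry becomes the complete homogeneous symmetric polynomial of degree $s-l_t$ in the variables $K_{vv}$, $v\in[o,j_t]$; it is zero if $s<l_t$. The variable $K_{j_rj_r}$ can occur only in the last row. The coefficient of $K_{j_rj_r}^{\,r-l_r}$ in that row is $(0,\dots,0,1)$. So its coefficient in the determinant is the analogous determinant for $j_\delta,\dots,j_{r-1}$. The claim follows by induction.
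\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comm}]
Put $r=5k$. Note that $d\ge2$, as $\G$ is connected and $n>2$.

\emph{Step 1: the root and the sets $P_i$.} Let $\delta_0$ be the least $t\ge0$ such that $|\N_t(o)|\ge t+1+k$ for some $o\notin B$, and fix such a vertex $o$. We claim that $\delta_0$ exists and is at most $3k$. Take any $i\notin B$. If $\N_{3k}(i)$ contains all vertices, then $t=3k$ qualifies. Otherwise $\G$ contains a path with $3k+1$ vertices. One of its middle $k+1$ vertices lies outside $B$, and so $t=k$ qualifies. By minimality,
\begin{equation}\label{eq:ball}
|\N_t(i)|\le t+k<4k\qquad\text{for }i\notin B,\ 0\le t<\delta_0 .
\end{equation}

Let $\zeta(t)$ be the number of vertices $j$ with $H_{oj}=0$ and $\dist(o,j)<t$. For $\delta_0<t\le r+1$ we have $|\N_{t-1}(o)|\ge t+k$, and hence $\zeta(t)\ge t$. As $\zeta(0)=0$, the minimum of $\zeta(t)-t$ over $0\le t\le r+1$ is attained at some $\delta\le\delta_0$. Define
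\[
P_i=\{j:H_{ij}\ne0\ \text{ or }\ \dist(i,j)<\delta\},\qquad i\notin B .
\]
Then $|P_i|\le r$ by \eqref{eq:ball}. The space $\cH(\G)$ contains $H$ and the independent matrices $K^t$, $0\le t<\delta$. In view of \eqref{eq:ball}, it suffices to prove that $\nu(\G)\le\delta$.

List all vertices by nondecreasing distance from $o$. Let $j_\delta,j_{\delta+1},\dots$ be those which are not in $P_o$, in this order. For $\delta\le t\le r$, the number of them within distance $t$ of $o$ is $\zeta(t+1)-\zeta(\delta)\ge t+1-\delta$. Therefore
\begin{equation}\label{eq:hall}
\delta\le\dist(o,j_t)\le t\qquad(\delta\le t\le r).
\end{equation}
Let $R$ be the initial segment of the list which ends at $j_r$. Then $|R|\le2r+1$.

\emph{Step 2: a step at which $\nu$ stalls.} Let $T$ be a breadth-first spanning tree with root $o$. It preserves distances from $o$, and $R$ spans a subtree of it. Cut $T$ into $T_1\ni o$ and $T_2$ by Lemma \ref{lem:cut}. Then $|T_1|\ge40k$ and $|T_2|\ge20k$. Let $F_0$ be a subtree of $T$ which contains $T_1\cup R$ and exactly $2r+1$ vertices of $T_2$.

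Complete $F_0$ to $T$ by attaching one leaf at a time. This takes more than $r+k$ steps, and by Lemma \ref{lem:mono} no step increases $\nu$. Moreover $\nu(F_0)\le|P_o|\le r$, because $e_o$ is cyclic and so an element of $\cH(F_0)$ is determined by its row $o$. Thus at most $r$ steps decrease $\nu$, and at most $k$ steps attach a vertex of $B$. Hence there is a step from $F$ to $F'$ which attaches some $\ell\notin B$ to some $y\in F_2:=F\cap T_2$ and has $\nu(F')=\nu(F)$. We have
\begin{equation}\label{eq:chain}
\nu(\G)\le\nu(T)\le\nu(F).
\end{equation}

\emph{Step 3: there are no poles.} Let $A\in\cH(F)$ and write it in the form \eqref{eq:rat}. The sets $C$ in Lemma \ref{lem:stall} are disjoint subsets of $P_\ell$, so there are at most $r$ poles $\theta$. For $j\in F_2\setminus P_\ell$, each component of $F\setminus[y,j]$ either contains $T_1$ or is a proper subset of $F_2$. As $|T_1|>r$, every $C$ is a proper subset of $F_2$. By Lemma \ref{lem:irr}, no $\theta$ is an eigenvalue of $K_{T_1}$ or of $K_{F_2}$.

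Let $\F_1$ be the field generated by the entries of $K_{T_1}$. The non-leading coefficients of $\prod_C\chi_C$ are polynomials in the entries of $K_{F_2}$. When the edge entries are set to zero they become, up to sign, the elementary symmetric functions of the diagonal entries on $\bigcup C$. So these coefficients are algebraically independent over $\F_1$, and hence so are the poles $\theta$.

Let $\kappa$ be the entry on the edge between $T_1$ and $T_2$, and let $v\in T_1$ be an end of this edge. Let $\mathcal E\subset\R^{T_1}$ be spanned by
\[
K_{T_1}^te_o,\quad K_{T_1}^te_v\quad(0\le t\le r),\qquad e_j\quad(j\in P_o\cap T_1).
\]
This space has a basis over $\F_1$, and its codimension is at least $|T_1|-(3r+2)\ge r$. For any $x$, the vectors $(K_Fx)|_{T_1}$ and $K_{T_1}(x|_{T_1})$ differ by a multiple of $e_v$. Hence $(f(K_F)e_o)|_{T_1}\in\mathcal E$. Since $A$ is symmetric, $Ae_o$ is supported in $P_o$. So \eqref{eq:rat} gives
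\begin{equation}\label{eq:dep}
\sum_\theta\gamma_\theta\,\big((\theta-K_F)^{-1}e_o\big)\big|_{T_1}\in\mathcal E .
\end{equation}

The vectors $(z-K_{T_1})^{-1}e_o$ span $\R^{T_1}$ as $z$ varies, because $e_o$ is cyclic. So for each $s\le r$ there are $s$ values of $z$ for which they are independent modulo $\mathcal E$. This is witnessed by a nonzero minor, which is a rational function over $\F_1$ of these values. By algebraic independence, the vectors $(\theta-K_{T_1})^{-1}e_o$ are independent modulo $\mathcal E$, with the same witness.

Form that minor with the vectors in \eqref{eq:dep} instead. It is a rational function of $\kappa$ whose coefficients are algebraic over the field generated by the other entries of $K$. At $\kappa=0$ it is defined and equals the nonzero minor just found. As $\kappa$ is transcendental over that field, the minor is nonzero at the true value of $\kappa$. Thus all $\gamma_\theta$ vanish.

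\emph{Step 4: conclusion.} We have shown that each $A\in\cH(F)$ equals $f(K_F)$ with $\deg f\le r$. Since $R\subset F$ and $j_t\notin P_o$, Lemma \ref{lem:hall} and \eqref{eq:hall} show that $A$ is a combination of the $K_F^t$ with $t<\delta$. So $\nu(F)\le\delta$, and \eqref{eq:chain} completes the proof.
\end{proof}

\begin{remark}
Let $n\ge40d(d+1)$, and let $H\neq0$ commute with $K$ and vanish wherever $K$ does. Apply the theorem with $B=\emptyset$ and $k=d+1$. As $4k<n$, there are vertices $i,j$ at distance exactly $\deg f$, and then $f(K)_{ij}\ne0$. So $\deg f\le1$. For such graphs this confirms the conjecture which follows Proposition 3.5 in \cite{Pav}.
\end{remark}

\section{A general lower bound}\label{sec:low}

We now show that a sparse update cannot change the Rayleigh quotient of any of the original eigenvectors. Definiteness is not needed for this.

\begin{theorem}\label{thm:low}
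Let $K$ be generic and put $m=\lfloor n/(80\,d\,b_p)\rfloor$. If a no spillover update satisfies $\nnz(\tL)\le m^2$, then
\[
x_i^T\tK x_i=\lam_i\,x_i^T\tM x_i\qquad\text{for all }i=1,\dots,n .
\]
\end{theorem}
\begin{proof}
We may assume that $m\ge1$. For indices outside $c$ the claim is clear. Fix $a\in c$ and put $\beta=x_a^Tw_a$. We must show that $\beta=0$.

Let $S_i$ be the set of nonzero positions in row $i$ of $\tL$, and let $B=\{i:|S_i|>m\}$. Then $|B|\le m$. Transposing \eqref{eq:W} gives
\[
\pi_{a'}(K)(\tK-K\tM)e_i=\pi_{a'}(\lam_{a'})\,w_{a'}(i)\,x_{a'},\qquad a'\in c .
\]
For $i\notin B$ the left side has at most $b_pm<n$ nonzero entries, while $x_{a'}$ has no zero entry. Hence every $w_{a'}$ is supported in $B$.

By \eqref{eq:W} and symmetry, $\tM K-K\tM=X_cW^T-WX_c^T$. Define
\[
H=\tM\pi(K)-\sum_{a'\in c}x_{a'}w_{a'}^T\pi_{a'}(K).
\]
Since $X_c^T\pi(K)=0$, the map $A\mapsto AK-KA$ sends both $\tM\pi(K)$ and the sum to $X_cW^T\pi(K)$. So $H$ commutes with $K$. For $i\notin B$, row $i$ of $H$ is supported in $\N_p(S_i\cup B)$, a set of at most $k:=2b_pm$ vertices. As $n\ge40dk$, Theorem \ref{thm:comm} gives $H=f(K)$, where for each $i\notin B$ the set
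\[
\Omega_i=\N_p(S_i\cup B)\cup\N_{\deg f}(i)
\]
has fewer than $5k$ elements. From $Hx_a=-\pi_a(\lam_a)\beta x_a$ we get $f(\lam_a)=-\pi_a(\lam_a)\beta$.

Row $i$ of the equation $f(K)=H$, written as a column, is
\[
f(K)e_i=\pi(K)\tM e_i-\sum_{a'\in c}x_{a'}(i)\,\pi_{a'}(K)w_{a'} .
\]
Divide each polynomial here by $z-\lam_a$ with remainder. Only $f$ and $\pi_a$ can leave a nonzero remainder. After division by $\pi_a(\lam_a)$ we obtain, for $i\notin B$,
\[
x_a(i)w_a-\beta e_i=(K-\lam_a)y_i,\qquad\supp y_i\subset\Omega_i .
\]

Cut a spanning tree into $T_1$ and $T_2$ by Lemma \ref{lem:cut}. Both parts have at least $20k$ vertices. Choose $i\in T_1\setminus B$ and $j\in T_2\setminus B$. The vector $y=x_a(j)y_i-x_a(i)y_j$ is supported in $\Omega=\Omega_i\cup\Omega_j$, and
\begin{equation}\label{eq:dipole}
(K-\lam_a)y=\beta\big(x_a(i)e_j-x_a(j)e_i\big).
\end{equation}
We have $i,j\in\Omega$ and $|\Omega|<10k$. So there is a path in $T_1$ from $i$ to a vertex $i^*\notin\Omega$ whose other vertices lie in $\Omega$. Likewise there is such a path in $T_2$ from $j$ to some $j^*\notin\Omega$.

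Consider the minor of $K-z$ with columns $\Omega$ and rows $(\Omega\setminus\{i,j\})\cup\{i^*,j^*\}$. If all edge entries off the two paths are set to zero, each path contributes a triangular block with its edge entries on the diagonal. Every other $v\in\Omega$ contributes the factor $K_{vv}-z$. So the minor is a nonzero polynomial in $z$ over $\F$ of degree less than $n$. By Lemma \ref{lem:irr} it does not vanish at $\lam_a$. The right side of \eqref{eq:dipole} is zero in the chosen rows. Hence $y=0$, and so $\beta=0$.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $M=I$, and let $K$ be generic with a connected graph of maximum degree $d$.
\begin{itemize}
\item[(i)] If $\min_i\mu_i\le\lam_1$ and $\max_i\mu_i\ge\lam_n$, then
\[
n\le\opt(\mu)\le\big(b_{2p+5}+2(d+1)(p+2)\big)n .
\]
\item[(ii)] If $\min_i\mu_i>\lam_1$ or $\max_i\mu_i<\lam_n$, then
\[
\Big\lfloor\frac n{80\,d\,b_p}\Big\rfloor^2<\opt(\mu)\le n^2 .
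\]
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{thm:up}. Suppose that an update with $\tM>0$ violates the lower bound in (ii). By Theorem \ref{thm:low}, $\lam_1$ and $\lam_n$ are Rayleigh quotients of $\tL$. So both lie between $\min_i\mu_i$ and $\max_i\mu_i$, a contradiction.
\end{proof}

The next example shows that the degree of $\G$ has to enter the bound.

\begin{example}\label{ex:star}
Let $K$ be generic and let $o$ be a vertex. Delete row and column $o$ of $K-\lam_1$. The remaining matrix is positive definite. Let $S$ be its inverse, bordered by zeros, and put $w=e_o/x_1(o)$. Then $S(K-\lam_1)=I-x_1w^T$, as both sides agree on $x_1$ and on all $e_j$ with $j\ne o$. Hence
\[
\tM=I-tS,\qquad\tK=\tM K+twx_1^T=K-t(I+\lam_1S)+t(x_1w^T+wx_1^T)
\]
is a no spillover update, and $\tM>0$ for small $t>0$. Since $\tM^{-1}\tK=K+twx_1^T$, it raises $\lam_1$ to $\lam_1+t$. If $\G$ is a star with centre $o$, there is no fill-in at all. If $\G$ consists of $d$ paths of equal length joined at $o$, then $\nnz(\tL)\le n^2/d+2n$.
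\end{example}

\section{Updates of a single eigenvalue}\label{sec:single}

The updates \eqref{eq:ADGK} preserve the modal masses of the retained modes, that is, $X_f^T\tM X_f=I$. Under this additional constraint, orders of growth between $n$ and $n^2$ occur. In this section $K$ need not be generic.

\begin{theorem}\label{thm:single}
Let $p=1$, let $(\lam,u)$ with $\|u\|=1$ be the eigenpair to be changed, and let $\mu\ne\lam$ be real. Suppose that $u$ has no zero entry. Let $s$ be the least number of nonzero entries of a vector $g$ with
\begin{equation}\label{eq:sign}
(\mu-\lam)\,g^T(K-\lam)g<0,
\end{equation}
and let $s=n$ if there is no such vector. Consider the no spillover updates with $\tM>0$ and $X_f^T\tM X_f=I$ which replace $\lam$ by $\mu$. The least value of $\nnz(\tL-L)$ among them lies between $sn/(4(d+1))$ and $2(d+1)sn$.
\end{theorem}
\begin{proof}
Write $\triangle M=\tM-I$ and $\triangle K=\tK-K$. The condition $X_f^T\triangle MX_f=0$ means that $\triangle M=gu^T+ug^T$ for some $g$. There is then no spillover if and only if the symmetric matrix $\triangle K-Kgu^T-ug^TK$ annihilates $X_f$. So the no spillover updates which preserve the modal masses are
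\begin{equation}\label{eq:single}
\triangle M=gu^T+ug^T,\qquad\triangle K=Kgu^T+ug^TK+\beta uu^T\qquad(g\in\R^n,\ \beta\in\R).
\end{equation}
Write $g=\gamma u+g_\perp$ with $u^Tg_\perp=0$, and put $\omega=1+2\gamma-\|g_\perp\|^2$. A direct computation gives
\[
\tL(z)(u-g_\perp)=\big(\omega(z-\lam)+g^T(K-\lam)g-\beta\big)u .
\]
Thus congruence with $[u-g_\perp\ \ X_f]$ diagonalizes $\tL$. It follows that $\tM>0$ if and only if $\omega>0$, and that for $\omega\neq0$ the new eigenvalue is
\begin{equation}\label{eq:mu}
\lam+\frac{\beta-g^T(K-\lam)g}{\omega}.
\end{equation}

For the upper bound, let $g_0$ satisfy \eqref{eq:sign} and have $s$ nonzero entries. Take $\beta=0$ and $g=tg_0$. As $g_0$ is not a multiple of $u$, the function $\omega(t)$ has a first positive zero $t^*$. While $t$ runs through $(0,t^*)$, the value \eqref{eq:mu} runs through the whole open half-line from $\lam$ which contains $\mu$. Only $(d+1)s$ rows and as many columns are changed. If there is no $g_0$, take $g=0$ and $\beta=\mu-\lam$.

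For the lower bound, let $g$ in \eqref{eq:single} have $s'$ nonzero entries, and put $\phi_i=g(i)/u(i)$. The entry $\triangle M_{ij}=u(i)u(j)(\phi_i+\phi_j)$ is nonzero if exactly one of $\phi_i,\phi_j$ vanishes, or if $\phi_i\phi_j>0$. This gives at least $2s'(n-s')+s'^2/2\ge s'n/2$ positions.

If $\beta=0$, then $g$ satisfies \eqref{eq:sign} by \eqref{eq:mu}, so $s'\ge s$ and we are done. We are also done if $s'\ge n/(2(d+1))$. In the remaining case $\beta\ne0$ and $|\N_1(\supp g)|<n/2$. Then $\triangle K_{ij}=\beta u(i)u(j)\ne0$ for all $i,j\notin\N_1(\supp g)$, which gives at least $n^2/4$ positions.
\end{proof}

\begin{remark}
Neither symmetry nor definiteness can be dropped from Theorem \ref{thm:main}(ii). Wielandt's deflation \cite{Wil}, $\tK=K+(\mu-\lam)e_iu^T/u(i)$, is unsymmetric and changes only one row. For $\lam=\lam_1$, $\beta=0$ and $g=te_i$ with $t$ large, we have $\omega<0$. The sparse symmetric update \eqref{eq:single} then raises $\lam_1$, but $\tM$ is indefinite.
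\end{remark}

\begin{example}
Consider the uniform chain $K=\mathrm{tridiag}(-1,2,-1)$, with eigenvalues $\lam_j=2-2\cos\frac{j\pi}{n+1}$. Let $n+1$ be prime, so that no eigenvector has a zero entry. The least eigenvalue attained by a principal submatrix of order $s$ is $2-2\cos\frac\pi{s+1}$. Hence $s=\min\{n,\lfloor(n+1)/j\rfloor\}$ for $\mu>\lam_j$. With the modal masses preserved, raising $\lam_j$ therefore costs $\Theta(n^2/j)$ changed positions, however small the shift is. For $j\le n/2$, lowering $\lam_j$ by any amount has $s=1$ and costs at most $6n$ positions.
\end{example}

\begin{example}
Let $K$ be tridiagonal with diagonal $(2,3,3,3,2)$ and off-diagonal entries $-1$. Then $\lam_1=1$ and $u=(1,1,1,1,1)^T/\sqrt5$. With $\beta=0$ and $g=(\sqrt5/4)e_1$, formula \eqref{eq:single} gives
\[
\tM=\frac14\begin{bmatrix}6&1&1&1&1\\1&4&0&0&0\\1&0&4&0&0\\1&0&0&4&0\\1&0&0&0&4\end{bmatrix}>0,\qquad
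\tK=\frac14\begin{bmatrix}12&-3&2&2&2\\-3&10&-5&-1&-1\\2&-5&12&-4&0\\2&-1&-4&12&-4\\2&-1&0&-4&8\end{bmatrix}.
\]
Only the first two rows and columns have changed. We have $\tK-\tM K=\frac{\sqrt5}4(e_1-e_2)u^T$, so there is no spillover. The eigenvalue $1$ is replaced by $3/4$, with eigenvector $(0,1,1,1,1)^T$.
\end{example}

\noindent{\bf Conclusion.} For generic pencils with lumped mass and a connected graph of bounded degree, and for a bounded number of changed eigenvalues, a sparse no spillover update with positive definite mass matrix exists exactly when neither end of the spectrum moves inward. In all other cases the dense updates of \cite{ADGK} have the optimal order of fill-in. We have not tried to optimize the dependence on $d$ and $p$. Our results do not cover non-diagonal mass matrices, damped models, or updates in which a small spillover is tolerated.

\end{document}
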